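# Probabilistic Contrastive Factor Analysis: Existence, Phase Transition, and Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive dimension reduction looks for variation that is stronger in a foreground dataset than in a background dataset. Probabilistic contrastive PCA (PCPCA) does this by maximizing a ratio of two likelihoods. It is defined only for a range of its contrast parameter $\gamma$, and that range depends on the units of the features. We ask which $\gamma$ remain available when no units are given, so that each feature has its own unknown noise variance. With $d$ factors, a maximizer exists if and only if every $(d+1)\times(d+1)$ principal submatrix of the contrastive covariance is positive definite. For Gaussian data with $D$ features, we locate the resulting phase transition in $\gamma$ explicitly, for all $d=o(D)$ and sample sizes $n\gtrsim d\log(D/d)$. Below the transition, and for $D\gtrsim n$, we prove an oracle inequality for the unconstrained maximizer, with no assumptions on loadings, noise variances, or eigengaps. For a correctly specified model and $\gamma$ bounded away from one, it gives the minimax Kullback–Leibler rate $dD/n$.

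## 1 Introduction

Probabilistic PCA (Tipping and Bishop, 1999) and factor analysis both describe a covariance matrix as a low-rank term plus noise. The first gives all features the same noise variance. The second estimates one variance per feature, so its fit does not depend on the units of measurement. This matters in gene and protein expression studies, where features often have very different scales.

Neither model is designed for case-control data, where the goal is to find structure enriched in one group. Contrastive PCA (Abid et al., 2018) and the contrastive latent variable model (CLVM; Severson et al., 2019) were developed for that purpose; see Hawke et al. (2025) for a review. Li, Jones and Engelhardt (2020) introduced PCPCA, which fits probabilistic PCA by maximizing the foreground likelihood divided by a power of the background likelihood. They observed that the power must be small enough for the estimated noise variance to be positive.

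Their condition is not invariant under rescaling of the features. This raises a question that, to our knowledge, has not been studied: how much background can be subtracted if the noise variances must also be learned? Classical results do not answer it, because the matrix that replaces the sample covariance may be indefinite.

In this paper, we answer the question and call the resulting method probabilistic contrastive factor analysis (PCFA). Our contributions are as follows. First, we identify the convex cone generated by the precision matrices of the factor model. This gives the exact range of $\gamma$ for any dataset. Next, we find the sharp high-dimensional limit of that range. Finally, we bound the risk of the estimate up to this limit and show that the rate $dD/n$ cannot be improved.

Section 2 reviews earlier work. Section 3 treats existence, Section 4 the phase transition, and Section 5 the risk. The Appendix contains all proofs.

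## 2 Background

### 2.1 Probabilistic contrastive PCA (PCPCA)

Let $x_1,\dots,x_n\in\mathbb R^D$ be foreground samples and $y_1,\dots,y_m\in\mathbb R^D$ background samples, from populations with mean zero. Put $C_X=\frac1n\sum_i x_ix_i^\top$ and $C_Y=\frac1m\sum_j y_jy_j^\top$. For $\gamma\in[0,1)$, the relative likelihood of $\mathcal N(0,A)$ is $p(X\mid A)/p(Y\mid A)^{\gamma n/m}$. Our $\gamma$ is the sample-size-adjusted parameter, written $\gamma'$ in the experiments of Li et al. (2020). Maximizing the relative likelihood amounts to minimizing

$$R_n(A)=\log|A|+\operatorname{tr}(A^{-1}\widehat S),\qquad \widehat S=\frac{C_X-\gamma C_Y}{1-\gamma}.\tag{1}$$

PCPCA takes $A=WW^\top+\sigma^2I$ with $W\in\mathbb R^{D\times d}$ and $1\le d<D$. Its closed-form solution requires the $D-d$ smallest eigenvalues of $\widehat S$ to have a positive sum.

### 2.2 Factor analysis

The factor model is

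$$\mathcal F_d=\{WW^\top+\Psi:\ W\in\mathbb R^{D\times d},\ \Psi\succ0\text{ diagonal}\}.$$

Its closure $\overline{\mathcal F}_d$ in the positive definite cone allows some noise variances to vanish. Such solutions are called Heywood cases.

Robertson and Symons (2007) characterized when the ordinary likelihood is bounded for a singular sample covariance. Bai and Li (2012) obtained rates and limiting distributions in high dimensions. Their theory allows non-Gaussian noise, but assumes a fixed number of strong factors and estimates the noise variances within a compact subset of $(0,\infty)$. Algorithms also commonly impose a lower bound on $\Psi$ (Khamaru and Mazumder, 2018).

### 2.3 Factor width

A vector is $k$-sparse if it has at most $k$ nonzero entries. A matrix has *factor width* at most $k$ if it equals $U^\top U$ for some $U$ with $k$-sparse rows (Boman et al., 2005). These matrices form a closed convex cone $\mathrm{FW}_k$. Throughout the paper, $k=d+1$.

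## 3 Probabilistic contrastive factor analysis (PCFA)

A PCFA estimate is any minimizer $\widehat A$ of (1) over $\overline{\mathcal F}_d$. Setting $\gamma=0$ gives maximum likelihood factor analysis, and restricting $\Psi$ to multiples of $I$ gives PCPCA.

### 3.1 Geometry of the precision matrices

The data enter (1) only through a linear function of $A^{-1}$. It is therefore natural to study the convex cone generated by these inverses.

**Lemma 1.** *Every $A\in\mathcal F_d$ satisfies $A^{-1}\in\mathrm{FW}_{d+1}$. Moreover, $\mathrm{FW}_{d+1}$ is the smallest closed convex cone containing these matrices.*

The proof, in Appendix A.1, uses the Cauchy–Binet identity that underlies volume sampling (Deshpande et al., 2006). The lemma says that the precision matrix, although typically dense, is a sum of terms involving only $d+1$ features each.

### 3.2 The range of $\gamma$

**Theorem 1.** *For any data and any $\gamma\in[0,1)$, the following are equivalent:*

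1. *The relative likelihood is bounded on $\mathcal F_d$.*
2. *A PCFA estimate exists.*
3. *Every $(d+1)\times(d+1)$ principal submatrix of $C_X-\gamma C_Y$ is positive definite.*

See Appendix A.2 for the proof. The case $\gamma=0$ recovers the criterion of Robertson and Symons (2007). For $\gamma>0$, the matrix $\widehat S$ may have many large negative eigenvalues, and the theorem shows that only sparse directions can destroy existence.

Suppose the $k\times k$ principal submatrices of $C_X$ and $C_Y$ are nonsingular. This holds almost surely for data with a density when $\min(n,m)>d$. Condition 3 then reads

$$\gamma<\widehat\gamma:=\min_{u\neq0,\ u\ k\text{-sparse}}\ \frac{u^\top C_Xu}{u^\top C_Yu}.\tag{2}$$

For the common choice $d=2$, computing $\widehat\gamma$ takes $\binom D3$ generalized eigenvalue problems of size three. The same number also describes the original method.

**Corollary 1.** *Let $\gamma\in[0,1)$. If $\gamma<\widehat\gamma$, then PCPCA has a maximizer after every rescaling of the features by positive constants. If $\gamma>\widehat\gamma$, then some rescaling makes the PCPCA objective unbounded.*

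This is also proved in Appendix A.2.

## 4 The range of $\gamma$ in high dimensions

We now take the data to be random. All quantities, including the populations, may depend on $n$.

**Assumption A.** The samples are independent, with $x_i\sim\mathcal N(0,C_F)$, $y_j\sim\mathcal N(0,C_B)$, and $C_F\succeq C_B\succ0$. As $n\to\infty$,

$$m\asymp n,\qquad D/k\to\infty,\qquad L:=k\log(D/k)=O(n).$$

The ordering says that the foreground contains the background variation, as in the CLVM. The covariances are otherwise arbitrary. Let $N=n+m$ and

$$\mathcal I(t)=\frac N2\log\frac{nt+m}{N}-\frac n2\log t,\qquad 0<t\le1.$$

This function decreases from $\infty$ to $0$. Define $\gamma_*$ and $\delta$ by

$$\mathcal I(\gamma_*)=L,\qquad \delta=1-\gamma_*.$$

Call a set of features *pure noise* if its blocks in $C_F$ and $C_B$ are the same diagonal matrix.

**Theorem 2.** *Suppose Assumption A holds.*

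1. *For every $\varepsilon>0$, we have $\widehat\gamma\ge1-(1+\varepsilon)\delta$ with probability tending to one.*
2. *If some pure noise set contains a fixed positive fraction of the features, then $(1-\widehat\gamma)/\delta\to1$ in probability.*

The proof is in Appendix A.4. Two special cases are

$$\frac{1-\gamma_*}{1+\gamma_*}=\sqrt{1-e^{-2L/n}}\quad\text{if } m=n,\qquad\quad \delta\sim2\sqrt{L\Big(\frac1n+\frac1m\Big)}\quad\text{if } L=o(n).$$

The closest results concern extreme eigenvalues of principal submatrices of a single Wishart matrix (Cai et al., 2021; Hu et al., 2023; Dong et al., 2026). Theorem 2 concerns a ratio of two Wishart forms, and it includes the regime $L\asymp n$, where $\gamma_*$ stays away from one.

**Remark 1.** Learning the noise variances has a substantial cost. Suppose $C_F=C_B=I$ and $n=O(D)$. The sum of the $D-d$ smallest eigenvalues of $C_X-\gamma C_Y$ is at least

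$$\operatorname{tr}C_X-\gamma\operatorname{tr}C_Y-d\|C_X\|=D(1-\gamma)-O_P(dD/n).$$

Thus PCPCA tolerates $1-\gamma$ of order $d/n$, while PCFA needs order $\sqrt{d\log(D/d)/n}$. As an indication of scale, the dimensions of the mouse data in Li et al. (2020) are $(n,m,D,d)=(270,135,77,2)$, for which $\gamma_*\approx0.53$.

## 5 Risk of the PCFA estimate

### 5.1 An oracle inequality

The population version of $\widehat S$ is

$$S=\frac{C_F-\gamma C_B}{1-\gamma}=C_B+\frac{C_F-C_B}{1-\gamma}\succeq C_F.$$

The contrast therefore amplifies the foreground-specific covariance by $1/(1-\gamma)$. Write $\phi(\lambda)=\lambda-1-\log\lambda$. Up to an additive constant, the population version of (1) is

$$\Phi(A)=\sum_{i=1}^D\phi\big(\lambda_i(A^{-1}S)\big)=2\,\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,A)\big).$$

Let $\Phi_*=\inf_{A\in\mathcal F_d}\Phi(A)$. We do not assume that $\Phi_*=0$, since a contrastive fit is usually meant to leave background structure unexplained.

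**Theorem 3.** *Suppose Assumption A holds and $n=O(D)$. Fix $\varepsilon\in(0,1)$. Let $\gamma=\gamma_n\in[0,1)$ be deterministic, and put*

$$\alpha=\frac{1-\gamma_*}{1-\gamma},\qquad \rho=\frac{dD}{n(1-\gamma)^2}.$$

*If $\alpha\le1-\varepsilon$, then a PCFA estimate exists with probability tending to one, and every such estimate satisfies*

$$\Phi(\widehat A)=\Phi_*+O_P\Big(\rho+\sqrt{\rho\,\Phi_*}+\alpha\,\Phi_*\Big).$$

The proof is in Appendix A.5. Neither the truth nor the estimate is confined to a compact set. The factors may be weak, tied, or unidentified, and $d$ may grow. When $\alpha\to0$ and $\rho=o(\Phi_*)$, the ratio $\Phi(\widehat A)/\Phi_*$ tends to one.

The range of $\alpha$ is sharp. With a pure noise set as in Theorem 2, no estimate exists once $\alpha\ge1+\varepsilon$, with probability tending to one.

At $\gamma=0$, Theorem 3 is a result about ordinary Gaussian factor analysis. It gives a rate for the unconstrained maximum likelihood estimate without the compactness, factor strength, or correct specification assumed by Bai and Li (2012).

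### 5.2 Optimality

**Theorem 4.** *Let $d\le n$ and $\gamma\in[0,1)$. For any positive definite estimator $\widetilde A$, there are Gaussian populations with $C_F\succeq C_B\succ0$ and $\Phi_*=0$ under which*

$$\mathbb P\Big(\Phi(\widetilde A)\ge\tfrac12(D-d)\log(1+d/n)\Big)\ge10^{-3}.$$

Appendix A.6 gives the proof, which is a Bayes risk argument. Under Assumption A, the bound has order $dD/n$. Hence, in the setting of Theorem 3, PCFA attains the minimax rate over correctly specified models whenever $\gamma$ is bounded away from one.

## 6 Discussion

We have determined how much contrast the relative likelihood supports when each feature has its own noise variance. Existence is decided by sets of $d+1$ features. In high dimensions this produces a sharp threshold, and the risk bound holds on the whole range below it, apart from an arbitrarily small relative margin.

Some questions are left open. First, our results concern global maximizers, and we give no algorithm for finding them. Second, Theorem 4 does not show that the factor $(1-\gamma)^{-2}$ or the misspecification terms in Theorem 3 are optimal. Finally, Li et al. (2020) also define a relative likelihood for incomplete data. It is not a function of a single contrastive covariance, so its range of $\gamma$ needs a separate analysis.

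## Appendix

We write $\Pi_T$ for the coordinate projection onto a set $T$ of features, and $\|v\|_B^2=v^\top Bv$. Implicit constants depend only on $\varepsilon$ and the constants in the assumptions.

### A.1 Proof of Lemma 1

Rescaling coordinates preserves sparsity, so assume $A=I+WW^\top$. Put $B=\binom{W}{I_d}$ and $b=\binom x0$. Then

$$x^\top A^{-1}x=\min_z\|b-Bz\|^2=\frac{\det([B,b]^\top[B,b])}{\det(B^\top B)}=\sum_{|T|=d+1}\frac{\det([B,b]_T)^2}{\det(B^\top B)},$$

where $T$ runs over sets of rows. The three equalities are the ridge regression identity, the Gram formula for the distance to a subspace, and Cauchy–Binet. Each $\det([B,b]_T)$ is a linear form in at most $d+1$ coordinates of $x$. Hence $A^{-1}\in\mathrm{FW}_k$.

Conversely, let $u$ be a unit vector supported in a set $T$ of size $k$. For $s>0$ and $c=s/(1+s)$,

$$A_s:=(I+suu^\top)^{-1}=(I-c\Pi_T)+c(\Pi_T-uu^\top)\in\mathcal F_d,\tag{3}$$

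because $\Pi_T-uu^\top$ is a projection of rank $d$. As $s\to\infty$, we have $A_s^{-1}/s\to uu^\top$, and these limits generate $\mathrm{FW}_k$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Assume condition 3, and let $\mu>0$ be the smallest eigenvalue among the $k\times k$ principal submatrices of $\widehat S$. By Lemma 1 and continuity, $\operatorname{tr}(A^{-1}\widehat S)\ge\mu\operatorname{tr}A^{-1}$ on $\overline{\mathcal F}_d$. Therefore

$$R_n(A)\ge\sum_i\big(\log\lambda_i(A)+\mu/\lambda_i(A)\big).$$

The right side has compact sublevel sets in the positive definite cone, which gives condition 2. Condition 2 clearly implies condition 1.

If condition 3 fails, take a $k$-sparse unit vector with $u^\top\widehat Su\le0$. By (3),

$$R_n(A_s)=\operatorname{tr}\widehat S+s\,u^\top\widehat Su-\log(1+s)\to-\infty,$$

so condition 1 fails. This proves Theorem 1.

For the corollary, PCPCA on rescaled features is the submodel $\Psi=\sigma^2\Psi_1$ for a fixed diagonal $\Psi_1\succ0$, and every such $\Psi_1$ arises in this way. Since $d<D$, this submodel is closed in the positive definite cone. The compactness above gives a minimizer when $\gamma<\widehat\gamma$.

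If $\gamma>\widehat\gamma$, choose a $k$-sparse unit vector with $u^\top\widehat Su<0$. Take $s$ so large that $\operatorname{tr}(A_s^{-1}\widehat S)<0$. The matrices $\sigma^2A_s$ lie in one such submodel, and $R_n(\sigma^2A_s)\to-\infty$ as $\sigma\to0$. ∎

### A.3 Preliminary estimates

We use the following consequence of the concentration inequality of Koltchinskii and Lounici (2017). Let $\widehat\Sigma$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors, with $\|\Sigma\|\lesssim1$. For $s\ge1$, with probability at least $1-e^{-s}$,

$$\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{\frac{\operatorname{tr}\Sigma+s}{n}}+\frac{\operatorname{tr}\Sigma+s}{n}.\tag{4}$$

Next, $-\mathcal I'(t)=(1-t)\omega(t)$, where $\omega(t)=nm/\{2t(nt+m)\}$ is decreasing. Thus

$$\frac{\mathcal I(t)}{(1-t)^2}=\int_0^1s\,\omega\big(1-s(1-t)\big)\,ds\quad\text{is decreasing in }t.\tag{5}$$

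Since $\mathcal I(t)\ge\frac N2\log\frac mN-\frac n2\log t$ and $L=O(n)$, the value $\gamma_*$ is bounded away from zero. By (5),

$$\delta^2\asymp L/n,\qquad k/n=o(\delta^2).\tag{6}$$

Let $P$ be a deterministic orthogonal projection of rank at most $d$. Put $V_T=\operatorname{range}\Pi_T+\operatorname{range}P$ and $\mathcal U=\bigcup_{|T|=k}V_T$.

**Lemma 2.** *Suppose Assumption A holds and $\delta\le(1-\varepsilon)(1-\gamma)$. There is a constant $\kappa\in(0,1)$ such that, with probability tending to one, $u^\top\widehat Su\ge\kappa\,u^\top Su$ for all $u\in\mathcal U$.*

*Proof.* Put $t=1-\delta/(1-\varepsilon/2)$. Then $t-\gamma\ge\varepsilon(1-\gamma)/2$, and (5) gives $\mathcal I(t)\ge(1+\varepsilon)L$.

Fix $u\ne0$ and let $f=u^\top C_Fu$. For suitable constants $c_1,c_2>0$, each of the inequalities

$$u^\top C_Xu\ge t\,u^\top C_Yu,\qquad u^\top C_Xu\ge c_1f,\qquad |u^\top(\widehat S-S)u|\le c_2f\tag{7}$$

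fails with probability $O(e^{-(1+\varepsilon)L})$. For the first, use $C_F\succeq C_B$ and the Chernoff bound

$$\mathbb P\Big(\frac{\chi_n^2}{n}\le \frac{t\chi_m^2}{m}\Big)\le\mathbb E\exp\Big\{\frac{nm(1-t)}{2Nt}\Big(\frac{t\chi_m^2}{m}-\frac{\chi_n^2}{n}\Big)\Big\}=e^{-\mathcal I(t)}.$$

For the second, use $\mathbb P(\chi_n^2\le c_1n)\le(ec_1)^{n/2}$ and $L=O(n)$. For the third, apply (4) to each sample in dimension one with $s=2L$, and then use (6) and $\delta\le1-\gamma$.

The first two inequalities in (7) give

$$u^\top\widehat Su\ge\frac{1-\gamma/t}{1-\gamma}\,c_1f\ge\frac{\varepsilon c_1f}{2}.$$

Combining this with the third and with $f\le u^\top Su$, we get

$$2\kappa\,u^\top Su\le u^\top\widehat Su\le(1+c_2)\,u^\top Su,\qquad 2\kappa:=\Big(1+\frac{2c_2}{\varepsilon c_1}\Big)^{-1}.\tag{8}$$

Fix $\theta\in(0,1/2)$, and take a $\theta$-net of the unit sphere of each $V_T$ in the norm $\|\cdot\|_S$. Together the nets have at most $(eD/k)^k(3/\theta)^{2k}=e^{(1+o(1))L}$ points. So (8) holds at all of them with probability tending to one.

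On that event, the usual net bound shows that the quadratic form $\widehat S$ has norm at most $(1+c_2)/(1-2\theta)$ on each $V_T$. Its minimum on the unit sphere is then at least $2\kappa-2\theta(1+c_2)/(1-2\theta)$. This is at least $\kappa$ when $\theta$ is small. ∎

### A.4 Proof of Theorem 2

For part 1, it suffices to take $\varepsilon$ small enough that $\gamma=1-(1+\varepsilon)\delta$ is positive. Apply Lemma 2 with $P=0$ and with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$.

For part 2, fix $\varepsilon\in(0,1/2)$ and put

$$t=1-(1-\varepsilon)\delta,\qquad \gamma=1-(1-2\varepsilon)\delta.$$

By (5), $\mathcal I(t)\le(1-\varepsilon)L$. We construct a $k$-sparse negative direction of $C_X-\gamma C_Y$, one feature at a time. The construction borrows selection by rejection sampling from Harsha et al. (2010), and unequal weights from sparse regression codes (Venkataramanan et al., 2014).

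Rescale the pure noise features to unit variance. Their columns in the stacked $N\times D$ data matrix are independent, with the standard Gaussian density $p$ on $\mathbb R^N$. Form $k$ disjoint groups of $M\asymp D/k$ such columns. Then $\log M\sim L/k\to\infty$.

**A target law.** Let $b=N/(nt+m)$ and $a=tb$. Then $a<1<b$, $b-a=O(\delta)$, and $na+mb=N$. The function

$$h(s)=\tfrac n2\phi\big(1+(a-1)s\big)+\tfrac m2\phi\big(1+(b-1)s\big)$$

increases continuously from $h(0)=0$ to $h(1)=\mathcal I(t)$. Choose a unit vector $u\in\mathbb R^k$ such that $h(u_1^2+\dots+u_l^2)=l\,\mathcal I(t)/k$ for every $l$.

Let $\mathbb Q$ be the law of an $N\times k$ matrix $G=[g_1,\dots,g_k]$ with independent centered Gaussian rows. The first $n$ rows have covariance $I+(a-1)uu^\top$, and the others have covariance $I+(b-1)uu^\top$. Let $q_l$ be the density of the first $l$ columns, with $q_0=1$, and set

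$$\xi_l=\log\frac{q_l(g_1,\dots,g_l)}{q_{l-1}(g_1,\dots,g_{l-1})\,p(g_l)}.$$

Since $\mathrm{KL}(q_l\|p^{\otimes l})=h(u_1^2+\dots+u_l^2)$, we have $\mathbb E_{\mathbb Q}\xi_l=\mathcal I(t)/k$.

The variable $\xi_l$ is a log-likelihood ratio between two centered Gaussians whose covariances have spectra in $[a,b]$. Let $\nu_i\le1/t$ be their relative eigenvalues. Its mean is $\frac12\sum\phi(\nu_i)$ and its variance is $\frac12\sum(\nu_i-1)^2$. The inequality $(\nu-1)^2\le2\max(1,\nu)\phi(\nu)$ shows that the variance is $O(L/k)$.

Define $\Lambda$ by $\log\Lambda=(1-\varepsilon/2)L/k$. Chebyshev's inequality gives

$$\max_l\mathbb Q(\xi_l>\log\Lambda)+\Lambda/M\to0.\tag{9}$$

**Selecting the columns.** Given $g_1,\dots,g_{l-1}$, let $\mathbb Q_l$ be the conditional law of $g_l$, and let $B=\{g_l:\xi_l\le\log\Lambda\}$. Generate $g_l$ as follows.

- With probability $\mathbb Q_l(B^c)$, draw it from $\mathbb Q_l(\cdot\mid B^c)$ and declare failure.
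- Otherwise, scan group $l$, accepting each column with probability $\mathbf 1_Be^{\xi_l}/\Lambda$, and take the first accepted column. If none is accepted, draw from $\mathbb Q_l(\cdot\mid B)$ and declare failure.

Group $l$ is independent of the earlier steps, so $G$ has law $\mathbb Q$ exactly. The conditional probability of failure is at most

$$\mathbb Q_l(B^c)+\mathbb Q_l(B)e^{-M\mathbb Q_l(B)/\Lambda}\le\mathbb Q_l(B^c)+\Lambda/M.$$

Let $u'$ be $u$ with the failed coordinates set to zero. By (9), $\mathbb E\|u-u'\|^2\to0$.

**The negative direction.** Split $G$ into its first $n$ rows $G_X$ and its other rows $G_Y$. Put $Z=G_X^\top G_X/n-\gamma G_Y^\top G_Y/m$. Then

$$\|\mathbb EZ\|=O(\delta),\qquad u^\top(\mathbb EZ)u=b(t-\gamma)\le-\varepsilon\delta.$$

By (4) and (6), $\|Z-\mathbb EZ\|=O_P(\sqrt{k/n})=o_P(\delta)$. Hence $u'^\top Zu'\le-\varepsilon\delta+o_P(\delta)$.

The columns of $G$ in the support of $u'$ are distinct columns of the data. So $u'^\top Zu'=v^\top(C_X-\gamma C_Y)v$ for a $k$-sparse vector $v$. Thus $\widehat\gamma<1-(1-2\varepsilon)\delta$ with probability tending to one. Together with part 1, this proves part 2. ∎

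### A.5 Proof of Theorem 3

Existence follows from Lemma 2 and Theorem 1. For the risk bound, the difficulty is that a fitted precision matrix may be arbitrarily large. We isolate its large part and control that part through Lemmas 1 and 2.

Choose a deterministic $A_0\in\mathcal F_d$ with $\Phi_0:=\Phi(A_0)\le\Phi_*+\rho$. The problem is invariant under rescaling of the features, so assume $A_0=I+W_0W_0^\top$. Let $P$ project onto the range of $W_0$, and let $Q=I-P$. Then $A_0^{-1}=Q+K_0$, where $K_0=PA_0^{-1}P$. Define $V_T$ and $\mathcal U$ using this $P$.

Put

$$n_\gamma=n(1-\gamma)^2,\qquad \eta=\min\big\{1,\max(\alpha,\sqrt{\rho/\Phi_0})\big\},\qquad \Gamma=\eta\Phi_0+\rho/\eta,$$

with $\eta=1$ if $\Phi_0=0$. Since $\Gamma\lesssim\rho+\sqrt{\rho\Phi_0}+\alpha\Phi_0$, it suffices to prove $\Phi(\widehat A)\le\Phi_0+O_P(\Gamma)$. By (6) and $n=O(D)$,

$$k\lesssim L\lesssim\eta^2n_\gamma,\qquad d\lesssim\rho\le\Gamma,\qquad \sqrt{\rho\Phi_0}\le\Gamma.\tag{10}$$

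**Step 1: a trace inequality.** For $\theta\in(0,1)$, the inequality $\phi(\theta\lambda)\ge0$ says that $(1-\theta)\lambda\le\phi(\lambda)+\log(1/\theta)$. If $0\preceq H\preceq A^{-1}$, then $\operatorname{tr}(HS)$ is at most the sum of the largest $\operatorname{rank}H$ eigenvalues of $A^{-1}S$. Therefore

$$(1-\theta)\operatorname{tr}(HS)\le\Phi(A)+\operatorname{rank}(H)\log(1/\theta).\tag{11}$$

In particular,

$$\operatorname{tr}(HS)\le2\Phi_0+2\operatorname{rank}H\qquad\text{if }0\preceq H\preceq A_0^{-1}.\tag{12}$$

**Step 2: sampling error.** Let

$$E=S-\widehat S,\qquad \tau=\frac{D+\Phi_0}{\eta^2n_\gamma},\qquad \Omega=QSQ+\tau I.$$

Let the columns of $B_T$ be an $S$-orthonormal basis of $V_T$. Recall that $C_B\preceq C_F\preceq S$. For $x$ from either population, the vector $(B_T^\top x,\ \Omega^{-1/2}Qx)$ therefore has covariance of norm at most $2$. By (12), the trace of this covariance is at most

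$$2k+\operatorname{tr}(QS)/\tau\le2k+2\eta^2n_\gamma.$$

Apply (4) to both samples with $s=2L$. By (10), each sample covariance has error $O(\eta(1-\gamma))$. Now take a union bound over $T$. With probability tending to one,

$$|(u+w)^\top E(u'+w')|\le c_3\eta\,(\|u\|_S+\|w\|_\Omega)(\|u'\|_S+\|w'\|_\Omega)\tag{13}$$

for all $T$, all $u,u'\in V_T$, and all $w,w'\in\operatorname{range}Q$. We work on this event and the event of Lemma 2. We need three bounds.

First, suppose $0\preceq H\preceq Q$ and $\operatorname{rank}H\le2d$. Apply (13) to the eigenvectors of $H$, and then use (12) and (10):

$$|\operatorname{tr}(HE)|\lesssim\eta\operatorname{tr}(H\Omega)\lesssim\eta(\Phi_0+d+d\tau)\lesssim\Gamma.\tag{14}$$

Since $\operatorname{range}K_0\subset V_T$, the same argument gives $|\operatorname{tr}(K_0E)|\lesssim\eta\operatorname{tr}(K_0S)\lesssim\Gamma$.

Second, let $v=u+w$ with $u\in\mathcal U$ and $w\in\operatorname{range}Q$. Lemma 2 and (13) give $u^\top Eu\le\beta_0\|u\|_S^2$, where $\beta_0=\min(1-\kappa,c_3\eta)$. Also, $\|u\|_S\le\|v\|_S+\|w\|_\Omega$. Bounding the other terms by (13), we obtain

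$$v^\top Ev\le\beta_0\|v\|_S^2+O(\eta)\big(\|v\|_S\|w\|_\Omega+\|w\|_\Omega^2\big)\le\beta\|v\|_S^2+O(\eta)\|w\|_\Omega^2.\tag{15}$$

Here $\beta=\beta_0+\kappa\eta/2$, so $\beta\le1-\kappa/2$ and $\beta\lesssim\eta$.

Third, let $s_j=(QSQ)_{jj}$ and $e_j=(QEQ)_{jj}$. For $T_0=\{j:s_j>4\}$, inequality (12) with $H=Q\Pi_{T_0}Q$ gives

$$4|T_0|\le\sum_{j\in T_0}s_j\le2\Phi_0+2|T_0|.$$

Hence $\sum_{j\in T_0}s_j\le4\Phi_0$. Since $\mathbb Ee_j^2\lesssim s_j^2/n_\gamma$, Markov's inequality yields

$$\sum_{j\notin T_0}e_j^2=O_P(\rho),\qquad \sum_{j\in T_0}|e_j|=O_P(\eta\Phi_0).\tag{16}$$

**Step 3: the fitted noise variances.** Take any $A=WW^\top+\Psi\in\mathcal F_d$. Write $K=A^{-1}$, $\Phi=\Phi(A)$, and $p_j=1/\Psi_{jj}$. By the Woodbury identity, $K=\Psi^{-1}-G$, where $G\succeq0$ has rank at most $d$. Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $KS$ and $A_0^{-1}S$. We claim that for every $z>1$,

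$$\#\{p_j\ge z^2\}\le2d+\#\{\lambda_i\ge z\}+\#\{\mu_i\le1/z\}.\tag{17}$$

Otherwise, counting dimensions gives a nonzero $v$ supported on $\{j:p_j\ge z^2\}$ such that

$$Gv=0,\qquad Pv=0,\qquad v^\top Kv<z\,v^\top S^{-1}v,\qquad v^\top S^{-1}v<z\,v^\top A_0^{-1}v.$$

Then $z^2\|v\|^2\le v^\top Kv<z^2\|v\|^2$, a contradiction. Reversing the inequalities proves (17) with every $p_j,\lambda_i,\mu_i$ replaced by its reciprocal.

Add the two versions, put $z=e^{s/2}$, and integrate against $2s\,ds$ on $(0,1)$. Since $\min(1,4\log^2\lambda)\lesssim\phi(\lambda)$, we get

$$\sum_j\min(1,\log^2p_j)\lesssim d+\Phi+\Phi_0.$$

Now set $\theta=\kappa/8$, and fix a constant $z\ge2$ with $\log(1/\theta)\le\theta\phi(z)$. Let

$$J=\{j:p_j\ge z^2\},\qquad \Pi=\Pi_J,\qquad \Delta=(I-\Pi)\Psi^{-1}.$$

The diagonal entries of $\Delta$ lie in $[0,z^2]$, and $(\Delta_{jj}-1)^2\lesssim\min(1,\log^2p_j)$. Therefore

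$$|J|\le2d+\frac{\Phi}{\phi(z)}+\frac{\Phi_0}{\phi(1/z)},\qquad \sum_j(\Delta_{jj}-1)^2\lesssim d+\Phi+\Phi_0.\tag{18}$$

**Step 4: splitting the precision matrix.** By Lemma 1, $K=U^\top U$ for a matrix $U$ with $k$-sparse rows. Write

$$U=U_1+U_2,\qquad U_1=U(P+\Pi Q),\qquad U_2=U(I-\Pi)Q.$$

A row $u$ of $U$ gives the row $\Pi u+P(u-\Pi u)$ of $U_1$, which lies in $\mathcal U$.

Let $\Theta$ be the orthogonal projection onto the column space of $U_1$. Its rank is at most $d+|J|$. Since $\Pi\Psi^{-1}(I-\Pi)=0$,

$$U_1^\top U_2=PK(I-\Pi)Q-Q\Pi G(I-\Pi)Q.$$

Thus $\operatorname{rank}(\Theta U_2)=\operatorname{rank}(U_1^\top U_2)\le2d$. Define

$$H=U^\top\Theta U,\qquad H_1=U_2^\top\Theta U_2,\qquad H_2=Q(I-\Pi)G(I-\Pi)Q.$$

Because $(I-\Theta)U_1=0$,

$$0\preceq K-H=U_2^\top(I-\Theta)U_2=Q\Delta Q-H_1-H_2.$$

So $H_1$ and $H_2$ are positive semidefinite, have rank at most $2d$, and are bounded above by $z^2Q$. Moreover,

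$$K-A_0^{-1}=H+Q(\Delta-I)Q-H_1-H_2-K_0.\tag{19}$$

**Step 5: conclusion.** Take the trace of each term in (19) against $E$. The last three terms contribute $O(\Gamma)$, by (14) and the bound following it. By (16), (18), and Cauchy–Schwarz, the second contributes

$$\sum_j(\Delta_{jj}-1)e_j\le O_P(1)\big(\Gamma+\sqrt{\rho\Phi}\big).$$

For the first term, every row of $\Theta U=U_1+\Theta U_2$ has the form required in (15). Summing over rows and using (14) gives

$$\operatorname{tr}(HE)\le\beta\operatorname{tr}(HS)+O(\eta)\operatorname{tr}(H_1\Omega)\le\beta\operatorname{tr}(HS)+O(\Gamma).$$

By (11), (18), and the choice of $z$,

$$\operatorname{tr}(HS)\le\frac{1+\theta}{1-\theta}\,\Phi+O(d+\Phi_0).$$

Let $\beta_1=\beta(1+\theta)/(1-\theta)$. Then $\beta_1\le1-\kappa/4$ and $\beta_1\lesssim\eta$. Collecting terms,

$$\operatorname{tr}\big((A^{-1}-A_0^{-1})E\big)\le\beta_1\Phi(A)+O_P(1)\big(\Gamma+\sqrt{\rho\,\Phi(A)}\big).\tag{20}$$

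The $O_P(1)$ factor does not depend on $A$. By continuity, (20) holds on all of $\overline{\mathcal F}_d$.

Finally, $R_n(\widehat A)\le R_n(A_0)$ means that

$$\Phi(\widehat A)-\Phi_0\le\operatorname{tr}\big((\widehat A^{-1}-A_0^{-1})E\big).$$

Put $r=(\Phi(\widehat A)-\Phi_0)_+$. Using (20), (10), and $\beta_1\Phi_0\lesssim\Gamma$, we obtain

$$\frac\kappa4\,r\le O_P(1)\big(\Gamma+\sqrt{\rho r}\big).$$

Since $\rho\le\Gamma$, it follows that $r=O_P(\Gamma)$. ∎

### A.6 Proof of Theorem 4

Take $C_B=I$ and $C_F=I+(1-\gamma)WW^\top$, so that $S=I+WW^\top\in\mathcal F_d$. Give $W$ independent $\mathcal N(0,v)$ entries. Write $x_i=\sqrt{1-\gamma}\,Wz_i+\epsilon_i$ with standard Gaussian $z_i$ and $\epsilon_i$. Let $Z$ be the $n\times d$ matrix with rows $z_i^\top$.

Conditionally on the data and $Z$, the rows of $W$ are independent Gaussians with common covariance

$$\Sigma=\big(v^{-1}I+(1-\gamma)Z^\top Z\big)^{-1}.$$

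Let $\overline W$ be the conditional mean of $W$, and put $B=I+\overline W^\top\overline W$. Concavity of the log-determinant gives

$$\log|S|=\log|I+W^\top W|\le\log|B|+\operatorname{tr}\big(B^{-1}(I+W^\top W)\big)-d.$$

Substitute this into $\Phi(\widetilde A)=\log|\widetilde A|+\operatorname{tr}(\widetilde A^{-1}S)-D-\log|S|$. We get $\Phi(\widetilde A)\ge q(W)$ for a polynomial $q$ of degree at most two.

The conditional means of $S$ and $I+W^\top W$ are $\overline S=(1+\operatorname{tr}\Sigma)I+\overline W\,\overline W^\top$ and $B+D\Sigma$. Also, $\log|\widetilde A|+\operatorname{tr}(\widetilde A^{-1}\overline S)-D\ge\log|\overline S|$. Hence the conditional mean of $q$ satisfies

$$\overline q\ge\log|\overline S|-\log|B|-D\operatorname{tr}(B^{-1}\Sigma)\ge(D-d)\log(1+\operatorname{tr}\Sigma)-D\operatorname{tr}(B^{-1}\Sigma).$$

Let $v\to\infty$ with the dimensions fixed. Then $\Sigma\to((1-\gamma)Z^\top Z)^{-1}$. Moreover, $B^{-1}\to0$ in probability, because $W-\overline W=O_P(1)$ while the smallest singular value of $W$ diverges. With probability at least $1/2$,

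$$\operatorname{tr}\big((Z^\top Z)^{-1}\big)\ge d^2/\operatorname{tr}(Z^\top Z)\ge d/n.$$

So for large $v$, we have $\overline q\ge\frac12(D-d)\log(1+d/n)$ with probability at least $1/3$.

Let $q_0=q-\overline q$. Under the conditional law, Gaussian hypercontractivity for polynomials of degree two (Janson, 1997, Chapter 5) gives $\|q_0\|_4\le3\|q_0\|_2$. Hölder's inequality then gives $\|q_0\|_1\ge\|q_0\|_2/9$. Since

$$\|q_0\|_1/2=\mathbb E(q_0)_+\le\|q_0\|_2\,\mathbb P(q_0\ge0)^{1/2},$$

the conditional probability that $q\ge\overline q$ is at least $1/324$.

The event in the theorem therefore has probability at least $1/972$ on average over the prior. It has at least this probability for some fixed $W$. ∎
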